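\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}_\mu}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{A Handful of Samples: Saddle Points and Exact Asymptotics\\ for the Nonparametric Kiefer--Weiss Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric Kiefer--Weiss problem is a game between a sequential test and an adversary who chooses the distribution under which the expected sample size is evaluated. All saddle points of this game are characterized, and one is constructed explicitly, for any finite number of hypotheses, arbitrary dependence, and an arbitrary sample space. For two equivalent i.i.d.\ hypotheses with large, logarithmically comparable error costs, the minimax value is then determined up to $o(1)$. The optimal test is shown to improve the error cost of the fixed-sample-size test by a bounded factor, which is identified, and hence to save only a bounded number of samples. The constructed least favorable distribution approaches the law of the data given that the fixed-sample-size test errs. Finally, an example with positive densities is given in which a fixed-sample-size test is exactly optimal for all error costs. This disproves the ``only if'' part of a conjecture of Fau{\ss} and Poor.
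\end{abstract}

\section*{Prologue}

The assayer of a small mint tested each suspect coin by having her clerk toss it and call out the results. The clerk was paid by the toss and was not always truthful. She therefore allowed him a thousand tosses per coin on average, whatever he called, and she rolled a die to cut some runs short and lengthen others.

This did make her wrong less often. But a colleague who simply ordered a few tosses more than a thousand did just as well. When she raised the allowance to a million, he still needed only a few more.

Years later, the clerk explained how to leave a clever assayer little to be clever about. He kept a deck of cards, about half of them marked heads and the rest tails. He shuffled it and read it out from the top.

\section{Introduction}

Fau{\ss} and Poor \cite{FP} introduced a version of the Kiefer--Weiss problem in which the expected sample size is maximized over all distributions of the data sequence. Their main theorem gives sufficient conditions for a test and a distribution to be jointly optimal. It concerns two i.i.d.\ hypotheses and assumes that a certain supremum is attained. Recently, Fauss, Poor and Zoubir \cite{FPZ} derived an optimal test for two i.i.d.\ hypotheses by a route that avoids least favorable distributions.

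Two questions are left open by these results. The first is whether optimal pairs always exist and what all of them look like. The second is how much the optimal test gains over a fixed-sample-size test (FSST). In this paper, the first question is answered without any assumption on the sample space or the dependence structure (Theorem~\ref{th:saddle}). The second is answered for i.i.d.\ data by an asymptotically exact formula (Theorem~\ref{th:asym}).

Earlier work is reviewed in Section~\ref{sec:earlier}. The two theorems are stated in Section~\ref{sec:main}, and their consequences in Section~\ref{sec:prop}. Section~\ref{sec:coin} returns to the coins of the Prologue, and Section~\ref{sec:concl} lists open problems. The proofs are in the appendices.

\subsection{Notation and Assumptions}

The observations $X_1,X_2,\ldots$ take values in a measurable space with a $\sigma$-finite background measure $\mu$. After passing to an equivalent measure, $\mu$ is a probability measure. Expectation under $\mu^\N$ is written $\E$, and $\E_n$ is the conditional expectation given $\F_n=\sigma(X_1,\ldots,X_n)$. Relations between random variables hold $\mu^\N$-almost surely. As usual, $x\vee y=\max\{x,y\}$ and $x^\pm=(\pm x)\vee0$.

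The set $\M$ consists of the distributions $\Q$ that have a density $Z_n$ on every $\F_n$. By the Ionescu-Tulcea theorem, they correspond exactly to the nonnegative martingales $(Z_n)$ with $Z_0=1$. The hypotheses are $\Pb_1,\ldots,\Pb_K\in\M$, $K\ge2$, with densities $Z_n^i$ and error costs $\lambda_i>0$.

A policy $\pi$ consists of adapted stopping probabilities $\psi_n$, $n\ge0$, and adapted randomized decision rules. The set $\Pi$ contains all policies that stop almost surely under each hypothesis. Given the data, the probability of taking more than $n$ samples is
\[
S_n=\prod_{j=0}^n(1-\psi_j),\qquad S_{-1}=1 .
\]
Let $\alpha_i(\pi)$ be the error probability under $\Pb_i$. The expected sample size, the error cost and the total cost are
\[
\gamma(\pi,\Q)=\sum_{n\ge0}\E[S_nZ_n],\qquad e(\pi)=\sum_i\lambda_i\alpha_i(\pi),\qquad L(\pi,\Q)=\gamma(\pi,\Q)+e(\pi).
\]
The nonparametric Kiefer--Weiss problem is
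\begin{equation}\label{eq:problem}
J(\lambda)=\inf_{\pi\in\Pi}\ \sup_{\Q\in\M}L(\pi,\Q).
\end{equation}
A policy is \emph{minimax} if it attains the infimum. A distribution is \emph{least favorable} if $\inf_\pi L(\pi,\Q)=J(\lambda)$. The saddle points of $L$ are the pairs with these two properties.

\section{Sequential Tests Under Worst-Case Sampling}\label{sec:earlier}

\subsection{The Parametric Problem}

Kiefer and Weiss \cite{KW} let the adversary choose from a parametric i.i.d.\ family. For one-parameter exponential families, nearly optimal tests were found by Lorden \cite{Lorden} and Huffman \cite{Huffman}. If the FSST needs $n$ samples, the optimal test saves a number of samples of order $\sqrt n$; see \cite{Huffman} and \cite[Section~5.3]{TNB}. If the sample size is constrained only under the hypotheses, even rare departures from a fixed sample size improve the error exponents \cite{LJ}. It is shown below that neither gain survives in \eqref{eq:problem}.

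\subsection{The Nonparametric Problem}

The analysis in \cite{FP} specializes the minimax theory of \cite{FZP}. For two i.i.d.\ hypotheses with marginal densities $p_1,p_2$, it rests on the equation
\begin{equation}\label{eq:FP}
\rho(z_0,z_1,z_2)=\min\Bigl\{\lambda_1z_1,\ \lambda_2z_2,\ z_0+\sup_q\int\rho(z_0q,z_1p_1,z_2p_2)\,d\mu\Bigr\},
\end{equation}
where $q$ ranges over probability densities. Theorem~3.3 of \cite{FP} shows that a time-homogeneous pair derived from $\rho$ is optimal if it equalizes the expected remaining sample size over the next observation. Attainment of the supremum is assumed there, and conjectured beyond discrete sample spaces. Necessity and uniqueness are posed as open problems.

The approach of \cite{FPZ} starts from the \emph{budget} of a policy,
\begin{equation}\label{eq:budget}
c(\pi):=\sup_{\Q\in\M}\gamma(\pi,\Q)=\esssup\sum_{n\ge0}S_n ,
\end{equation}
and studies $R(c)=\inf\{e(\pi):c(\pi)\le c\}$. For two i.i.d.\ hypotheses, it is shown there that $R$ is convex and piecewise linear and solves a Bellman equation, and one optimal policy is given \cite[Lemma~4.7, Corollary~4.8, Theorem~4.9]{FPZ}. Recursion \eqref{eq:rec} below is the history-dependent form of that equation, and the upper end of the interval \eqref{eq:band} is that policy. Its expected sample size is the same under all distributions, so \cite{FPZ} calls every distribution least favorable. The saddle point notion used here is stronger, since the test must also be a best response to the distribution.

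\section{Solution of the Nonparametric Kiefer--Weiss Problem}\label{sec:main}

The cost of deciding at time $n$ and the value of one more sample are
\[
G_n=\sum_i\lambda_iZ_n^i-\max_i\lambda_iZ_n^i,\qquad \Delta_n=G_n-\E_nG_{n+1}.
\]
Since $G_n$ is a minimum of martingales, $\Delta_n\ge0$. The best FSST with $n$ samples has error cost $F(n)=\E G_n$. A decision rule is called \emph{Bayes} if, whenever $S_{n-1}\psi_n>0$, it selects only indices that maximize $\lambda_iZ_n^i$.

Consider the recursion $W_n(0)=0$ and, for $k\in\N$,
\begin{equation}\label{eq:rec}
U_n(k)=\Delta_n+\E_nW_{n+1}(k-1),\qquad W_n(k)=k\,\sup_{j\ge k}\frac{U_n(j)}{j}.
\end{equation}
It is solved backwards from $W_N\equiv0$, and $W_n$ denotes the increasing limit as $N\to\infty$. Both $U_n$ and $W_n$ are interpolated linearly between integers. Let $M_n$ and $\overline M_n$ be the smallest and largest maximizers of $U_n(j)/j$, with $\overline M_n=\infty$ if $U_n\equiv0$. The increments
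\[
w_n(k)=W_n(k)-W_n(k-1),\qquad \overline w_n(k)=\E_nw_{n+1}(k)
\]
turn out to decrease to zero in $k$. By convention, $w_n(0)=\infty$ and $w_n(\infty)=0$.

\begin{theorem}[Necessary and Sufficient Optimality Conditions]\label{th:saddle}
Let $\Pb_1,\ldots,\Pb_K\in\M$ be arbitrary.
\begin{enumerate}
\item It holds that $R(c)=G_0-W_0(c)$ and $J(\lambda)=G_0-\sum_{k\ge1}(w_0(k)-1)^+$.

\item A policy is minimax if and only if its decision rule is Bayes, its budget $c$ maximizes $W_0(c)-c$ over $[0,\infty)$, and, for every $n$, on $\{S_{n-1}>0\}$,
\begin{equation}\label{eq:band}
\frac{B_n}{B_n\vee\overline M_n}\le1-\psi_n\le\frac{B_n}{B_n\vee M_n},
\qquad B_n:=\frac{c-\sum_{0\le j<n}S_j}{S_{n-1}} .
\end{equation}
Such policies exist.

\item Let $\Q\in\M$ have densities $Z_n$, and let $\sigma=\inf\{n:Z_n>w_n(1)\}$. Then $\Q$ is least favorable if and only if the following hold for every $n$.
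\begin{enumerate}
\item On $\{\sigma>n\}$, for some $\F_n$-measurable $k_n\in\N_0\cup\{\infty\}$,
\begin{equation}\label{eq:bracket}
w_{n+1}(k_n+1)\le Z_{n+1}\le w_{n+1}(k_n).
\end{equation}
\item On $\{\sigma=n\}$, $\E_n\sum_{j=n}^{\tau-1}(\Delta_j-Z_j)\le0$ for all bounded stopping times $\tau\ge n$.
\end{enumerate}
In this case, every minimax policy stops no later than $\sigma$.

\item If \eqref{eq:bracket} holds almost surely for all $n$, then $\Q$ is least favorable. One such distribution, denoted $\Q^*$, is given by $Z_0=1$, $k_n=\#\{k\ge1:\overline w_n(k)>Z_n\}$, and
\begin{equation}\label{eq:lfd}
Z_{n+1}=\begin{cases}
w_{n+1}(1)+Z_n-\overline w_n(1),&k_n=0,\\
t_nw_{n+1}(k_n)+(1-t_n)w_{n+1}(k_n+1),&1\le k_n<\infty,\\
0,&k_n=\infty,
\end{cases}
\end{equation}
where $t_n\in[0,1)$ solves $Z_n=t_n\overline w_n(k_n)+(1-t_n)\overline w_n(k_n+1)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:saddle}. The variable $w_n(k)$ is the value of the $k$th unit of remaining budget, and $Z_n$ is the price that the adversary charges per unit. Condition \eqref{eq:bracket} says that it is optimal to hold $k_n$ units after the next observation, whatever that observation is. This is the equalization property of \cite{FP}, allowed to depend on the history. In this form it is necessary wherever a minimax test continues. Condition (b) concerns only samples that no minimax test takes.

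The optimal stopping rule is unique precisely when $c$ is unique and the interval \eqref{eq:band} is a single point along the resulting run. The proof also shows that the solution of \eqref{eq:FP} is
\begin{equation}\label{eq:rho}
\rho(z_0,z_1,z_2)=G_0-\sum_{k\ge1}(w_0(k)-z_0)^+,
\end{equation}
where the right-hand side is computed with costs $(\lambda_1z_1,\lambda_2z_2)$, and that the supremum in \eqref{eq:FP} is attained on every sample space.

For the second theorem, let $K=2$ and $\Pb_i=P_i^\N$, where $P_1\ne P_2$ are mutually absolutely continuous. No moment conditions are imposed. Define
\[
Y_j=\log\frac{p_2(X_j)}{p_1(X_j)},\qquad
\ell_n=\log\frac{\lambda_2}{\lambda_1}+\sum_{j\le n}Y_j,\qquad
\Lambda(s)=\log\int p_1^{1-s}p_2^s\,d\mu .
\]
The function $\Lambda$ is continuous and strictly convex on $[0,1]$ and vanishes at both ends. The tilted distribution $P^{(s)}$ with density $p_1^{1-s}p_2^se^{-\Lambda(s)}$ has Kullback--Leibler divergences
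\[
D_1(s)=s\Lambda'(s)-\Lambda(s),\qquad D_2(s)=(s-1)\Lambda'(s)-\Lambda(s)
\]
from $P_1$ and $P_2$. Write $R_n(\ell)$ and $F_n(\ell)$ for $R(n)$ and $F(n)$ under the costs $(1,e^\ell)$. In particular, $R_0=F_0=g$, where $g(\ell)=\min\{1,e^\ell\}$.

If $Y_1$ is concentrated on a lattice $a+h\Z$, with $h$ maximal, let $\nu_u$ be $h$ times the counting measure on $u+h\Z$. Otherwise, let $a=0$ and let $\nu_u$ be the Lebesgue measure, so that $u$ can be ignored. Finally, set
\[
A_k(s,u)=\int e^{-sy-k\Lambda(s)}R_k(y)\,\nu_{u-ka}(dy).
\]
In the nonlattice case, $A_0=1/(s(1-s))$.

\begin{theorem}[Exact Asymptotics]\label{th:asym}
Let $I\subset(0,1)$ be a compact interval.
\begin{enumerate}
\item The sequence $A_k$ decreases to a continuous limit $A$, geometrically fast and uniformly in $s\in I$ and $u$. The ratio $\kappa=A/A_0$ satisfies $0<\kappa\le1$. If $D_{\rm KL}(P_1\Vert P_2)$ or $D_{\rm KL}(P_2\Vert P_1)$ is finite, then $\kappa<1$.

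\item As $n\to\infty$, uniformly in $s\in I$ and $|\ell+n\Lambda'(s)|\le n^{1/4}$,
\begin{equation}\label{eq:sharp}
R_n(\ell)\ \sim\ \kappa(s,\ell+na)\,F_n(\ell)\ \sim\ A(s,\ell+na)\,\frac{e^{s\ell+n\Lambda(s)}}{\sqrt{2\pi n\Lambda''(s)}} .
\end{equation}

\item Let $\lambda_1,\lambda_2\to\infty$ with $\log\lambda_1/\log\lambda_2$ bounded away from $0$ and $\infty$. Let $(s,\bar n)$ be the unique solution of $\bar nD_i(s)=\log\lambda_i$, $i=1,2$. Then
\begin{equation}\label{eq:value}
J(\lambda)=\min_{n\in\N_0}\biggl\{n+\frac{A(s,\ell_0+na)\,e^{(n-\bar n)\Lambda(s)}}{\sqrt{2\pi\bar n\Lambda''(s)}}\biggr\}+o(1)
=\bar n-\frac{\log\bar n}{2|\Lambda(s)|}+O(1).
\end{equation}
The cost $J_{\rm F}(\lambda)=\min_n\{n+F(n)\}$ of the best FSST obeys the same formula with $A_0$ in place of $A$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:asym}. The formula for $F_n$ is classical, in the tradition of Bahadur and Ranga Rao \cite{BR}. The new statement is that the optimal sequential test differs from it only by the factor $\kappa$. In the nonlattice case, \eqref{eq:value} can be written as
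\[
J(\lambda)=J_{\rm F}\bigl(\kappa(s)\lambda\bigr)+o(1).
\]
The proof also shows where the gain arises. A test that takes $n-k$ samples unconditionally and then continues optimally with budget $k$ is optimal up to a factor $1+O(e^{-\eps k})$, for some $\eps>0$, uniformly in $n$.

\section{Properties of Optimal Tests and Distributions}\label{sec:prop}

The first two corollaries are stated in the setting of Theorem~\ref{th:asym}. The first concerns the classical formulation, in which the error probabilities are prescribed.

\begin{corollary}\label{cl:saving}
Let $\bar\alpha_1,\bar\alpha_2\to0$ with $\log\bar\alpha_1/\log\bar\alpha_2$ bounded away from $0$ and $\infty$. Let $n^*$ be the smallest size of an FSST, with randomized decision allowed, that satisfies $\alpha_i\le\bar\alpha_i$ for $i=1,2$. Then the smallest budget of a sequential test with this property is $n^*-O(1)$.
\end{corollary}

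See Appendix~\ref{app:saving} for the proof. Some restriction on the ratio is needed. If $\bar\alpha_1$ is fixed and $D_{\rm KL}(P_1\Vert P_2)<\infty$, then by Stein's lemma a fixed fraction of the samples can be saved by accepting $\Pb_2$ at time zero with probability $\bar\alpha_1/2$.

The next corollary describes how the adversary prevents larger savings.

\begin{corollary}\label{cl:lfd}
In the limit of Theorem~\ref{th:asym}(3), let $c$ be the smallest optimal budget, and let $\widetilde\Q$ have density $G_c/F(c)$ on $\F_c$. If $k\to\infty$ with $k\le c$, then the total variation distance between $\Q^*$ and $\widetilde\Q$ on $\F_{c-k}$ tends to zero.
\end{corollary}

The proof is in Appendix~\ref{app:lfd}. Under a prior proportional to $\lambda$, the distribution $\widetilde\Q$ is the law of the data \emph{given that the FSST with $c$ samples decides wrongly}. An i.i.d.\ adversary lets $\ell_c$ fluctuate on the scale $\sqrt c$, and a sequential test can exploit this. Under $\widetilde\Q$, the log-likelihood ratio ends within $O(1)$ of zero.

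For several hypotheses, the error exponent of the FSST is known to be that of the worst pair \cite{LeJo}. For the optimal sequential test, the reduction to pairs holds including the constants.

\begin{corollary}\label{cl:multi}
Let $\Pb_i=P_i^\N$, where $P_1,\ldots,P_K$ are distinct and mutually absolutely continuous, and fix $\lambda$. Let $R^{ij}$ and $F^{ij}$ refer to testing $P_i$ against $P_j$ with costs $(\lambda_i,\lambda_j)$. Then
\[
R(n)\sim\sum_{i<j}R^{ij}(n),\qquad F(n)\sim\sum_{i<j}F^{ij}(n).
\]
In particular, $R(n)/F(n)$ is bounded away from zero.
\end{corollary}

This is proven in Appendix~\ref{app:multi}. For arbitrary dependent data, the weaker bound
\begin{equation}\label{eq:universal}
R(n)\ge F(n)/(n+1)
\end{equation}
is shown in Appendix~\ref{app:saddle}. It is attained if the first $n$ samples are uninformative and the next one reveals the hypothesis.

Finally, the gain can vanish altogether.

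\begin{corollary}\label{cl:fsst}
If $(\Delta_n)$ is a supermartingale, then $R(n)=F(n)$ for all $n$, and an FSST is minimax. In particular, let $X=(T,Y)$, where $T=\xi^{-2}$ with $\xi$ standard normal, and where, given $T$,
\[
Y\sim\mathcal N(-T/2,\,T)\ \text{ under }P_1,\qquad Y\sim\mathcal N(T/2,\,T)\ \text{ under }P_2 .
\]
For i.i.d.\ samples from this model and every $\lambda$, an FSST is minimax, and every minimax test has an almost surely bounded sample size.
\end{corollary}

The proof is in Appendix~\ref{app:fsst}. Conjecture~1 of \cite{FP} asserts that an FSST is optimal if and only if the supports agree and stopping is required to be deterministic. The ``if'' part is Lemma~4.2 of \cite{FPZ}. The example refutes the ``only if'' part for all costs simultaneously. It also shows that the criterion for nontruncation in \cite[Corollary~3]{FP} needs more than equal supports. Both divergences are infinite here, so the last assumption in Theorem~\ref{th:asym}(1) cannot be dropped.

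\section{Example: Two Biased Coins}\label{sec:coin}

Let the success probabilities be $p\in(1/2,1)$ and $q=1-p$, let $\lambda_1=\lambda_2$, and let $\mu$ be the fair coin. Then $s=1/2$, $a=\log(p/q)$ and $h=2a$.

Under $\widetilde\Q$, a sequence whose numbers of heads and tails differ by $d$ has probability proportional to $(q/p)^{|d|/2}$. The adversary thus draws a nearly balanced deck and shuffles it, as in the Prologue.

The least favorable distribution is in general not unique, even here. By symmetry, $w_1(k)$ does not depend on the first toss, and it is proportional to $\lambda_1$. For all but countably many $\lambda_1$, no $w_1(k)$ equals one. Then every $Z_1$ that has mean one and is close to one satisfies \eqref{eq:bracket}, and it can be continued by \eqref{eq:lfd}.

A simple test gives an explicit bound on $\kappa$. For $n=2r+1$, toss until one face has appeared $r+1$ times, and let $j$ be its lead. This leaves $j-1$ tosses unused. With probability $(j-1)/(j+1)$, toss $j+1$ more times, and reverse the decision if all of them show the other face. The budget is $n$. The wrong face wins the first stage with lead $j$ with probability
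\[
b_j=\binom{2r+1-j}{r}q^{r+1}p^{r+1-j},\qquad 1\le j\le r+1,
\]
and the right face does so with probability $b_j(p/q)^j$. The error probability $\sum_jb_j$ of the FSST is therefore reduced by $\sum_jb_j\frac{j-1}{j+1}p^j(p-q)$. The ratio $b_{j+1}/b_j$ is at most $1/(2p)$ and tends to this value as $r\to\infty$. Dominated convergence gives
\[
0<\kappa(1/2,a)\le1-(2p-1)^2\sum_{j\ge1}\frac{j-1}{j+1}\,2^{-j}=1-(3-4\log2)(2p-1)^2 .
\]

\section{Conclusion and Outlook}\label{sec:concl}

The saddle points of the nonparametric Kiefer--Weiss problem have been characterized in general, and its value has been determined up to $o(1)$ for i.i.d.\ hypotheses. Some questions remain.
\begin{itemize}
\item The factor $\kappa$ is given as a geometrically convergent limit. Does it have a closed form in the Gaussian or Bernoulli model?
\item How does the saving grow when $s$ approaches $0$ or $1$?
\item Theorem~\ref{th:saddle} covers Markov chains. Does Theorem~\ref{th:asym} extend to them?
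\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th:saddle}}\label{app:saddle}

\paragraph{Step 1: Budget and error cost.}
Since $\sum_{n\le N}\E[S_nZ_n]=\E[Z_N\sum_{n\le N}S_n]$, the supremum in \eqref{eq:budget} is at most the essential supremum. For the reverse inequality, take any $c'$ below the essential supremum and condition $\mu^\N$ on $\{\sum_{n\le N}S_n>c'\}$ for large $N$. As $S_n$ is nonincreasing, a budget of at most $c$ implies
\begin{equation}\label{eq:markov}
S_n\le c/(n+1).
\end{equation}
In particular, every policy with a finite budget lies in $\Pi$.

For $\pi\in\Pi$, it holds that $e(\pi)\ge\sum_n\E[(S_{n-1}-S_n)G_n]$, with equality if and only if the decision rule is Bayes. Summation by parts leaves the remainder $\E[S_NG_{N+1}]\le\sum_i\lambda_i\E[S_NZ_N^i]$, which tends to zero. Hence
\begin{equation}\label{eq:parts}
e(\pi)\ge G_0-\sum_n\E[S_n\Delta_n],
\end{equation}
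with the same condition for equality. If the budget is at most $n$, then $S_j\le n/(n+1)$ for $j\ge n$. Together with $G_0-\sum_{j<n}\E\Delta_j=F(n)$ and $\sum_{j\ge n}\E\Delta_j\le F(n)$, this proves \eqref{eq:universal}.

\paragraph{Step 2: Shape of $W_n$.}
Let $U\ge0$ be bounded, nondecreasing and concave on $[1,\infty)$, and linear between integers. Suppose that $U\not\equiv0$, and let $\theta=\max U(b)/b$. The maximizers form an interval $[M,\overline M]$ with integer endpoints. Beyond $\overline M$, the ratio $U(b)/b$ is strictly decreasing. Indeed, for $b'>\overline M$, the concave function $U(b)-bU(b')/b'$ is positive at $\overline M$ and zero at $b'$, hence positive in between. The second operation in \eqref{eq:rec} therefore yields
\begin{equation}\label{eq:shape}
W(b)=\theta b\quad(b\le M),\qquad W(b)=U(b)\quad(b\ge M).
\end{equation}
This function is nondecreasing and concave. Moreover, for $b\ge0$ and $0\le v\le\min\{1,b\}$,
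\begin{equation}\label{eq:onestep}
vU(b/v)\le W(b),\quad\text{with equality if and only if}\quad\frac b{b\vee\overline M}\le v\le\frac b{b\vee M},
\end{equation}
where the left-hand side is zero for $v=0$. Both displays also hold for $U\equiv0$.

By backward induction, the finite-horizon solutions of \eqref{eq:rec} are nondecreasing and concave in $k$, nondecreasing in $N$, and satisfy
\begin{equation}\label{eq:Wbound}
0\le W_n(k)\le\E_n\sum_{j\ge n}\Delta_j\le G_n .
\end{equation}
By monotone convergence, the limit inherits the shape and the bound and solves \eqref{eq:rec}. Thus \eqref{eq:shape} and \eqref{eq:onestep} apply to $U_n$ and $W_n$, with $\theta=w_n(1)$.

\paragraph{Step 3: Policies.}
Let $c(\pi)\le c<\infty$ and $v_n=1-\psi_n$, and read terms with a vanishing factor $S$ as zero. The budget constraint gives $v_n\le B_n$. On $\{S_n>0\}$, the variable $B_{n+1}=B_n/v_n-1$ is $\F_n$-measurable. Hence
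\[
\E_n\bigl[S_n\Delta_n+S_nW_{n+1}(B_{n+1})\bigr]=S_{n-1}v_nU_n(B_n/v_n).
\]
Take expectations and sum over $n\le N$. By \eqref{eq:markov} and \eqref{eq:Wbound}, the remainder is at most $cG_0/(N+1)$. Therefore
\[
W_0(c)-\sum_n\E[S_n\Delta_n]=\sum_n\E\Bigl[S_{n-1}\bigl\{W_n(B_n)-v_nU_n(B_n/v_n)\bigr\}\Bigr].
\]
By \eqref{eq:parts} and \eqref{eq:onestep}, it follows that $e(\pi)\ge G_0-W_0(c)$, with equality if and only if the decision rule is Bayes and \eqref{eq:band} holds. The choice $v_n=B_n/(B_n\vee M_n)$ stops if $B_n=0$ and otherwise gives $B_{n+1}=(B_n\vee M_n)-1\ge0$. Its budget is thus at most $c$, and $R(c)=G_0-W_0(c)$. Since $\sup_\Q L(\pi,\Q)=c(\pi)+e(\pi)$, minimizing over $c$ proves statements 1 and 2. The minimum is attained at an integer.

\paragraph{Step 4: Distributions.}
For $z\ge0$, define
\[
\Phi_n(z)=\sup_{k\ge0}\{W_n(k)-zk\}=\sum_{k\ge1}(w_n(k)-z)^+,\qquad
\Xi_n(z)=\sup_{j\ge1}\{U_n(j)-zj\}.
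\]
By \eqref{eq:shape} and \eqref{eq:rec},
\begin{equation}\label{eq:conj}
\Phi_n(z)=\Xi_n(z)^+,\qquad \Xi_n(z)=\Delta_n-z+\sum_{k\ge1}(\overline w_n(k)-z)^+ .
\end{equation}
Also, $\Xi_n(z)\ge0$ if and only if $z\le w_n(1)$.

Fix $\Q$. Let $V_n$ be the essential supremum of $\E_n\sum_{j=n}^{\tau-1}(\Delta_j-Z_j)$ over bounded stopping times $\tau\ge n$. It is the increasing limit of the finite-horizon values, so backward induction \cite{CRS} gives
\[
V_n=(\Delta_n-Z_n+\E_nV_{n+1})^+,\qquad 0\le V_n\le\E_n\sum_{j\ge n}\Delta_j .
\]
A randomized rule truncated at $N$ is a mixture of the stopping times $\min\{N,\inf\{n:S_n\le x\}\}$, $x\in(0,1)$. Hence \eqref{eq:parts} gives $\inf_\pi L(\pi,\Q)=G_0-V_0$. Put $H_n=V_n-\Phi_n(Z_n)$. By statement 1, $\Q$ is least favorable if and only if $H_0=0$.

By Jensen's inequality,
\[
\Gamma_n:=\sum_{k\ge1}\Bigl\{\E_n(w_{n+1}(k)-Z_{n+1})^+-(\overline w_n(k)-Z_n)^+\Bigr\}\ge0 .
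\]
The $k$th term vanishes if and only if, conditionally on $\F_n$, the difference $w_{n+1}(k)-Z_{n+1}$ is nonnegative when its mean is positive and nonpositive otherwise. Since $w_{n+1}(k)$ is monotone in $k$, the identity $\Gamma_n=0$ holds on an $\F_n$-event if and only if \eqref{eq:bracket} holds there. One may then take $k_n$ as in statement 4.

The recursion for $V_n$ and \eqref{eq:conj} combine to
\begin{equation}\label{eq:gap}
H_n=\bigl(\Xi_n(Z_n)+\Gamma_n+\E_nH_{n+1}\bigr)^+-\Xi_n(Z_n)^+ .
\end{equation}
Thus $H_n^-\le\E_nH_{n+1}^-$. Since $\E|H_n|\le\sum_{j\ge n}\E\Delta_j\to0$, this forces $H_n\ge0$. On $\{\sigma>n\}$, equation \eqref{eq:gap} now reads $H_n=\Gamma_n+\E_nH_{n+1}$. On $\{\sigma=n\}$, it holds that $H_n=V_n$. Consequently,
\[
H_0=\sum_n\E[\Gamma_n;\sigma>n]+\sum_n\E[V_n;\sigma=n],
\]
which proves the equivalence in statement 3.

If $\Gamma_n=0$ for all $n$, then \eqref{eq:gap} gives $H_n\le\E_nH_{n+1}$, so $H\equiv0$. The process \eqref{eq:lfd} is a nonnegative martingale, because $k_n=\infty$ forces $Z_n=0$, and it satisfies \eqref{eq:bracket}. This proves statement 4.

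Next, let $\Q$ be least favorable and modify it from time $\sigma$ on according to \eqref{eq:lfd}. The modified distribution has the same $\sigma$ and $\Gamma\equiv H\equiv0$, so every minimax policy is a best response to it. Under it, on $\{\sigma=n\}$,
\[
\E_n\sum_{j\ge n}S_j(\Delta_j-Z_j)\le S_n(\Delta_n-Z_n+\E_nV_{n+1})=S_n\Xi_n(Z_n),\qquad\Xi_n(Z_n)<0 .
\]
Stopping yields zero, so a best response has $S_n=0$ there. This completes statement 3.

Finally, \eqref{eq:conj}, Jensen's inequality and the choice \eqref{eq:lfd} with $Z_n=z$ show that
\[
G_n-\Phi_n(z)=\min\Bigl\{G_n,\ z+\max_{Z'}\E_n\bigl[G_{n+1}-\Phi_{n+1}(Z')\bigr]\Bigr\},
\]
where $Z'\ge0$ is $\F_{n+1}$-measurable with $\E_nZ'=z$, and that the maximum is attained. The same holds at each finite horizon. For two i.i.d.\ hypotheses, with $Z'=zq(X_{n+1})$, this is \eqref{eq:FP} together with the value iteration that defines $\rho$ in \cite{FP}. This proves \eqref{eq:rho}. \qed

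\section{Proof of Theorem~\ref{th:asym}}\label{app:asym}

The positive constants $C$ and $\eps$ may change from line to line. They do not depend on $n$, $k$, $\ell$, $u$ or $s\in I=[s_1,s_2]$.

\paragraph{Step 1: Interpolation between the two tests.}
This step holds for arbitrary hypotheses. For $0\le k\le n$, let
\[
R(n,k)=\E[G_{n-k}-W_{n-k}(k)],\qquad\text{so that}\quad R(n,0)=F(n),\quad R(n,n)=R(n).
\]
By \eqref{eq:rec}, $R(n,k-1)=\E[G_{n-k}-U_{n-k}(k)]$. Hence \eqref{eq:shape} and \eqref{eq:Wbound} give
\begin{equation}\label{eq:telescope}
0\le R(n,k-1)-R(n,k)\le\E[G_{n-k};M_{n-k}\ge k].
\end{equation}
Iterating $W\ge U$ yields $W_j(k-1)\ge G_j-\E_jG_{j+k-1}$. If $M_j\ge k$, then also $W_j(k-1)=\frac{k-1}kW_j(k)\le\frac{k-1}kG_j$. Therefore
\begin{equation}\label{eq:key}
M_j\ge k\quad\Longrightarrow\quad G_j\le k\,\E_jG_{j+k-1}.
\end{equation}

\paragraph{Step 2: A tail bound.}
For i.i.d.\ hypotheses, backward induction shows that $G_j-W_j(k)$ is the value of $R(k)$ for the costs $(\lambda_iZ_j^i)_i$. For two hypotheses with costs $(1,e^\ell)$, this means
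\[
G_j=Z_j^1g(\ell_j),\qquad G_j-W_j(k)=Z_j^1R_k(\ell_j),\qquad\E_jG_{j+k}=Z_j^1F_k(\ell_j).
\]
Both $R_k$ and $F_k$ are concave in $e^\ell$, hence continuous.

Fix $\omega\ge1$ and let $\mathcal E_k=\{y:g(y)\le\omega kF_{k-1}(y)\}$. By \eqref{eq:key}, $M_j\ge k$ and $G_j>0$ imply $\ell_j\in\mathcal E_k$. The claim is that
\begin{equation}\label{eq:tail}
e^{-sy-k\Lambda(s)}g(y)\le Ce^{-\eps(k+|y|)}\qquad(y\in\mathcal E_k,\ k\ge1).
\end{equation}
Since $g(y)\le e^{ty}$, it holds that $F_j(y)\le e^{ty+j\Lambda(t)}$ for all $t\in(0,1)$. The function $-\Lambda(t)/t$ is strictly decreasing. Choose $t\in(0,s_1)$ and $v$ with
\[
-\Lambda(s_1)/s_1<v<-\Lambda(t)/t .
\]
If $y\in\mathcal E_k$ and $y\ge0$, then $1\le\omega ke^{ty+(k-1)\Lambda(t)}$, so $y\ge vk-C$. For small $\eps$, it holds that $(s-\eps)v+\Lambda(s)\ge\eps$ on $I$. Hence $-sy-k\Lambda(s)\le-\eps y-\eps k+C$, which is \eqref{eq:tail}. For $y\le0$, the same argument applies with $t\in(s_2,1)$ and with $|y|$, $1-s$, $1-t$ in place of $y$, $s$, $t$, because $-\Lambda(t)/(1-t)$ is strictly increasing.

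\paragraph{Step 3: Change of measure.}
Let $\Sigma_n=Y_1+\cdots+Y_n$, and let $\Pb^{(s)}$ and $\E^{(s)}$ refer to i.i.d.\ sampling from $P^{(s)}$. Take $\eta=h$ in the lattice case and any fixed $\eta>0$ otherwise. The local limit theorem of Gnedenko and Stone (\cite{Stone}, \cite[Section~8.7]{Borovkov}) states that
\[
\sqrt{2\pi n\Lambda''(s)}\;\Pb^{(s)}(x\le\Sigma_n<x+\eta)=\eta\exp\Bigl(-\frac{(x-n\Lambda'(s))^2}{2n\Lambda''(s)}\Bigr)+o(1),
\]
uniformly in $x$ and $s\in I$. Uniformity in $s$ holds because the variance, the third absolute moment and the characteristic function of $Y_1$ depend continuously on $s$. Summing over intervals gives
\begin{equation}\label{eq:conc}
\sup_y\E^{(s)}e^{-\eps|y+\Sigma_j|}\le C/\sqrt{j+1}\qquad(j\ge0).
\end{equation}

Put $\beta_n=e^{s\ell+n\Lambda(s)}/\sqrt{2\pi n\Lambda''(s)}$. For $f\ge0$,
\begin{equation}\label{eq:tilt}
\E[Z_{n-k}^1f(\ell_{n-k})]=e^{s\ell+n\Lambda(s)}\,\E^{(s)}\bigl[e^{-s\ell_{n-k}-k\Lambda(s)}f(\ell_{n-k})\bigr].
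\end{equation}
Combine this with \eqref{eq:tail}, \eqref{eq:conc} and $n\le k(n-k+1)$. After decreasing $\eps$,
\begin{equation}\label{eq:rare}
\E[G_{n-k};M_{n-k}\ge k]\le\E[G_{n-k};\ell_{n-k}\in\mathcal E_k]\le Ce^{-\eps k}\beta_n\qquad(1\le k\le n).
\end{equation}

Now fix $k$ and a continuous $f$ with $0\le f\le g$. The functions $e^{-sy}f(y)$, $s\in I$, are equicontinuous and bounded by $e^{-\eps|y|}$. Approximating them by step functions in \eqref{eq:tilt}, the local limit theorem gives
\begin{equation}\label{eq:local}
\E[Z_{n-k}^1f(\ell_{n-k})]=\beta_n\Bigl(\int e^{-sy-k\Lambda(s)}f(y)\,\nu_{u-ka}(dy)+o(1)\Bigr),\qquad u=\ell+na,
\end{equation}
uniformly in the range of statement 2. In particular, $R(n,k)/\beta_n=A_k(s,u)+o(1)$.

\paragraph{Step 4: Statements 1 and 2.}
Given $(s,u)$, choose $\ell=-n\Lambda'(s)+O(1)$, with $\ell+na\equiv u\pmod h$ in the lattice case, and let $n\to\infty$. Then \eqref{eq:telescope} and \eqref{eq:rare} give $0\le A_{k-1}-A_k\le Ce^{-\eps k}$. Each $A_k$ is continuous by dominated convergence, and periodic or constant in $u$. The same is then true of $A$.

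By \eqref{eq:universal}, $R_k\ge F_k/(k+1)$ pointwise. Hence $R(n,k)\ge F(n)/(k+1)$ and $A_k\ge A_0/(k+1)$. For large $k$, it follows that
\[
A\ge\frac{A_0}{k+1}-Ce^{-\eps k}>0 .
\]
Summing \eqref{eq:telescope} gives $0\le R(n,k)-R(n)\le Ce^{-\eps k}\beta_n$. Letting first $n$ and then $k$ tend to infinity yields $R(n)/\beta_n=A+o(1)$. Together with $F(n)/\beta_n=A_0+o(1)$, this proves \eqref{eq:sharp}.

Suppose that $D_{\rm KL}(P_1\Vert P_2)<\infty$. As $y\to\infty$,
\[
1-F_1(y)\le\Pb_1(Y_1<-y)=o(1/y).
\]
On the other hand, concavity of $W_0$ gives $1-R_1(y)\ge(1-F_j(y))/j$ for all $j$. Moreover, $F_j(y)\le e^{y/2+j\Lambda(1/2)}\le1/2$ for some $j=O(y)$. Hence $R_1(y)<F_1(y)$ for all large $y$. If the other divergence is finite, the same holds for all large $-y$, by exchanging the hypotheses. In both cases, \eqref{eq:local} with $k=1$ and $f=F_1-R_1$ shows that $A_0>A_1\ge A$.

\paragraph{Step 5: Statement 3.}
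The function $D_1$ is strictly increasing and $D_2$ is strictly decreasing. Since $0\le D_1\le-\Lambda$ near zero, $D_1(0+)=0$, and likewise $D_2(1-)=0$. Thus $(s,\bar n)$ exists and is unique, $s$ stays in a compact subinterval of $(0,1)$, and $\bar n\to\infty$.

The defining equations give $\ell_0=-\bar n\Lambda'(s)$ and $\lambda_1e^{s\ell_0}=e^{-\bar n\Lambda(s)}$. Let $r_n$ be the fraction inside the minimum in \eqref{eq:value}. By \eqref{eq:sharp}, $R(n)=\lambda_1R_n(\ell_0)\sim r_n$ uniformly for $|n-\bar n|=O(\log\bar n)$. Put $n_0=\bar n-\log\bar n/(2|\Lambda(s)|)$. For all $n$, the term $r_n$ lies between two constant multiples of $e^{|\Lambda(s)|(n_0-n)}$.

Both $n+R(n)$ and $n+r_n$ equal $n_0+O(1)$ at $n=\lceil n_0\rceil$. Their minimizers are therefore at most $n_0+O(1)$. At $n_1=\lfloor n_0-2\log\bar n/|\Lambda(s)|\rfloor$, both $R(n_1)$ and $r_{n_1}$ are of order $\bar n^2$. As $R$ is monotone, this excludes all $n\le n_1$. For $n=n_0-d$ between $n_1$ and $n_0$, both objectives are at least $n_0-d+e^{|\Lambda(s)|d}/C$. Hence all minimizers are $n_0+O(1)$. In that range $r_n$ is bounded, so $R(n)=r_n+o(1)$. Since $J(\lambda)=\min_n\{n+R(n)\}$, this proves \eqref{eq:value}. The argument for $J_{\rm F}$ is identical. \qed

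\section{Proof of Corollary~\ref{cl:saving}}\label{app:saving}

Only the lower bound needs proof. Let $n=n^*-1$, which tends to infinity. The pairs of error bounds that can be met with $n$ samples form a closed, convex, upward closed set that does not contain $(\bar\alpha_1,\bar\alpha_2)$. Thus $(\bar\alpha_1^t,\bar\alpha_2^t)$ lies on its boundary for some $t\in(0,1)$. Both coordinates are positive, so a supporting line gives a real $\ell$ with
\[
F_n(\ell)=\bar\alpha_1^t+e^\ell\bar\alpha_2^t>\bar\alpha_1+e^\ell\bar\alpha_2 .
\]
The test that attains this point compares $\Sigma_n$ with $-\ell$. If $-\ell>n\Lambda'(s_2)$, then Cram\'er's theorem gives $\bar\alpha_1^t\le e^{-nD_1(s_2)}$ and $\bar\alpha_2^t\ge e^{-nD_2(s_2)+o(n)}$. For fixed $s_2$ close to one, this contradicts the bound on $\log\bar\alpha_1/\log\bar\alpha_2$. Symmetrically, $-\ell\ge n\Lambda'(s_1)$ for some fixed $s_1>0$.

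Hence $\ell=-n\Lambda'(s)$ with $s\in[s_1,s_2]$. For fixed $d$, \eqref{eq:sharp} yields
\[
\frac{R_{n-d}(\ell)}{F_n(\ell)}\ge\frac{\min A}{\max A_0}\,e^{d|\Lambda(s)|}-o(1).
\]
This exceeds one if $d$ is a large constant. Then $R_{n-d}(\ell)>\bar\alpha_1+e^\ell\bar\alpha_2$, so no test with budget at most $n-d$ meets both bounds. \qed

\section{Proof of Corollary~\ref{cl:lfd}}\label{app:lfd}

Total variation distance increases with the $\sigma$-field, so one may assume $k\le\sqrt c$. Put $n=c-k$. By Step~5 of Appendix~\ref{app:asym}, $c=n_0+O(1)$ and $F(c)=O(1)$. Since $w_0(c+1)\le1<w_0(c)$, there is $t\in[0,1)$ such that
\[
\widehat Z_j=t\,w_j(c-j)+(1-t)\,w_j(c-j+1)
\]
satisfies $\widehat Z_0=1$. Let $Z_j^*$ be the densities of $\Q^*$.

Suppose that $Z_j^*=\widehat Z_j$ and $M_j<c-j$. By \eqref{eq:shape}, $w_j(i)=\overline w_j(i-1)$ for $i\ge c-j$, so $\E_j\widehat Z_{j+1}=\widehat Z_j$. Both $\widehat Z_{j+1}$ and $Z_{j+1}^*$ interpolate the monotone sequence $w_{j+1}(\cdot)$ at an $\F_j$-measurable position. They are thus conditionally ordered and have the same conditional mean, so they coincide. By induction, $\E_jG_c\le G_j$, and \eqref{eq:rare},
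\begin{equation}\label{eq:agree}
\widetilde\Q(Z_n^*\ne\widehat Z_n)\le\sum_{i=k+1}^c\frac{\E[G_{c-i};M_{c-i}\ge i]}{F(c)}\le Ce^{-\eps k}.
\end{equation}

The density of $\widetilde\Q$ on $\F_n$ is $\widetilde Z_n=\lambda_1Z_n^1F_k(\ell_n)/F(c)$. Define
\[
\chi_j=\frac{t(R_{j-1}-R_j)+(1-t)(R_j-R_{j+1})}{F_j}.
\]
Since $F(c)\chi_c(\ell_0)=\widehat Z_0=1$,
\begin{equation}\label{eq:ratio}
\widehat Z_n/\widetilde Z_n-1=F(c)\,\{\chi_k(\ell_n)-\chi_c(\ell_0)\}.
\end{equation}

By \eqref{eq:sharp}, the density of $\widetilde\Q$ with respect to $\Pb^{(s)}$ on $\F_c$ is at most $C\sqrt c\,e^{-\eps|\ell_c|}$. By \eqref{eq:conc}, $e^{\eps|\ell_c|/2}$ then has bounded mean under $\widetilde\Q$. Integrating out the first $n$ samples with \eqref{eq:conc} also shows that $\widetilde\Q\le C\,\Pb^{(s)}$ on events determined by the last $k$ samples. Chebyshev's inequality now gives $\ell_n=-k\Lambda'(s)+O(\sqrt k)$ in $\widetilde\Q$-probability.

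Thus, with probability tending to one, $\ell_n=-k\Lambda'(s')$, where $s'-s\to0$ in probability. In the lattice case, $\ell_n+ka\equiv\ell_0+ca=:u\pmod h$. By \eqref{eq:sharp} and uniform continuity, for $i\in\{-1,0,1\}$, both $R_{k+i}(\ell_n)/F_k(\ell_n)$ and $R_{c+i}(\ell_0)/F_c(\ell_0)$ equal
\[
e^{i\Lambda(s)}A(s,u+ia)/A_0(s,u)+o(1)
\]
in probability. By \eqref{eq:agree} and \eqref{eq:ratio}, $Z_n^*/\widetilde Z_n\to1$ in $\widetilde\Q$-probability. The total variation distance is the $\widetilde\Q$-mean of $(1-Z_n^*/\widetilde Z_n)^+$ and therefore tends to zero. \qed

\section{Proof of Corollary~\ref{cl:multi}}\label{app:multi}

For each pair, let $s_{ij}$ minimize the corresponding function $\Lambda$. Put $q_{ij}=p_i^{1-s_{ij}}p_j^{s_{ij}}$ and $\zeta=\max_{i<j}\int q_{ij}\,d\mu$. By \eqref{eq:sharp}, both sums in the corollary are of exact order $\zeta^n/\sqrt n$.

Let $G_n^{ij}=\min\{\lambda_iZ_n^i,\lambda_jZ_n^j\}$ and $\omega=\binom K2$. Then $\max_{i<j}G_n^{ij}\le G_n\le\sum_{i<j}G_n^{ij}$. If $M_m\ge k$, then \eqref{eq:key} implies that, for some pair,
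\[
G_m^{ij}\le G_m\le\omega k\,\E_mG_{m+k-1}^{ij}\le\omega k\,G_m^{ij}.
\]
The log-likelihood ratio of this pair thus lies in its set $\mathcal E_k$. Applying the second inequality of \eqref{eq:rare} to each pair and summing \eqref{eq:telescope} gives
\[
0\le R(n,k)-R(n)\le Ce^{-\eps k}\zeta^n/\sqrt n .
\]
The same bound holds for each pairwise problem. It therefore suffices to show, for every fixed $k\ge0$, that
\begin{equation}\label{eq:pairs}
R(n,k)=\sum_{i<j}R^{ij}(n,k)+o(\zeta^n/\sqrt n).
\end{equation}

For costs ordered as $z_1\ge z_2\ge z_3\ge\cdots$, it holds that $R^{12}(k)\le R(k)\le R^{12}(k)+Kz_3$, and every other pair has cost at most $z_3$. The error in \eqref{eq:pairs} is thus at most a constant times the sum, over triples $i<j<l$, of
\[
\E\min\{Z_{n-k}^i,Z_{n-k}^j,Z_{n-k}^l\}\le\Bigl(\int(q_{ij}q_{jl}q_{il})^{1/3}\,d\mu\Bigr)^{n-k}.
\]
By H\"older's inequality, the integral is at most $\zeta$, with equality only if $q_{ij}=q_{jl}=q_{il}$ almost everywhere. This is impossible. Wherever the three densities are positive and not all equal, a proper weighted geometric mean of the two smaller ones is strictly less than one of the two larger ones. This proves \eqref{eq:pairs}. \qed

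\section{Proof of Corollary~\ref{cl:fsst}}\label{app:fsst}

If $(\Delta_n)$ is a supermartingale, then so is $(\Delta_n1_{\{n<N\}})$. Backward induction in \eqref{eq:rec}, followed by $N\to\infty$, gives
\[
W_n(k)=U_n(k)=\sum_{j=0}^{k-1}\E_n\Delta_{n+j},
\]
because the summands are nonincreasing in $j$. Hence $R(n)=F(n)$. Since an integer budget is optimal, an FSST is minimax.

In the example, the log-likelihood ratio is $Y$. Fix $\ell$, and let $f(t)$ be the mean of $g(\ell)-g(\ell+Y')$ for $Y'\sim\mathcal N(-t/2,t)$. The function $f$ is continuous, nondecreasing by Jensen's inequality, and satisfies $f(0)=0<f(\infty)$. The law of $T$ is stable with index $1/2$, so the sum of two independent copies is distributed as $4T$. For $t>0$,
\[
\Pr(4T>t)=\Pr(|\xi|<2/\sqrt t)<2\Pr(|\xi|<1/\sqrt t)=2\Pr(T>t).
\]
Integrating against $df(t)$ gives $g(\ell)-F_2(\ell)<2\{g(\ell)-F_1(\ell)\}$. As $\ell$ is arbitrary, $\E_n\Delta_{n+1}<\Delta_n$. The first part applies, and $M_n=\overline M_n=1$. By \eqref{eq:band}, every minimax policy has $1-\psi_n=\min\{1,B_n\}$ and stops after at most $\lceil c\rceil$ samples. \qed

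\begin{thebibliography}{99}
\bibitem{BR} R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31 (1960), 1015--1027.
\bibitem{Borovkov} A.~A. Borovkov. \emph{Probability Theory}. Springer, 2013.
\bibitem{CRS} Y.~S. Chow, H.~Robbins and D.~Siegmund. \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.
\bibitem{FP} M.~Fau{\ss} and H.~V. Poor. Fading boundaries: On a nonparametric variant of the Kiefer--Weiss problem. arXiv:2010.12094, 2020.
\bibitem{FPZ} M.~Fauss, H.~V. Poor and A.~M. Zoubir. The nonparametric Kiefer--Weiss problem. arXiv:2605.31465, 2026.
\bibitem{FZP} M.~Fau{\ss}, A.~M. Zoubir and H.~V. Poor. Minimax optimal sequential hypothesis tests for Markov processes. \emph{Ann. Statist.} 48 (2020), 2599--2628.
\bibitem{Huffman} M.~D. Huffman. An efficient approximate solution to the Kiefer--Weiss problem. \emph{Ann. Statist.} 11 (1983), 306--316.
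\bibitem{KW} J.~Kiefer and L.~Weiss. Some properties of generalized sequential probability ratio tests. \emph{Ann. Math. Statist.} 28 (1957), 57--74.
\bibitem{LJ} A.~Lalitha and T.~Javidi. Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test. arXiv:1605.04851, 2016.
\bibitem{LeJo} C.~C. Leang and D.~H. Johnson. On the asymptotics of $M$-hypothesis Bayesian detection. \emph{IEEE Trans. Inform. Theory} 43 (1997), 280--282.
\bibitem{Lorden} G.~Lorden. 2-SPRT's and the modified Kiefer--Weiss problem of minimizing an expected sample size. \emph{Ann. Statist.} 4 (1976), 281--291.
\bibitem{Stone} C.~Stone. On local and ratio limit theorems. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol.~II, Part~2 (1967), 217--224.
\bibitem{TNB} A.~Tartakovsky, I.~Nikiforov and M.~Basseville. \emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. CRC Press, 2014.
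\end{thebibliography}

\end{document}
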